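\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}

\title{The exact law of the flat distance between\\ uniform random samples on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the law of the flat (bounded Lipschitz) distance between two sums of unit Dirac masses placed independently and uniformly on an interval, for all sample sizes and all lengths of the interval. A generating function of its Laplace transforms is given explicitly by the solutions of two linear integral equations. For large samples we obtain the limit law of the bounded Lipschitz statistic of the uniform distribution. Its double Laplace transform is expressed by capacities of intervals with respect to an Airy-type kernel. As a consequence, the flat norm of white noise on $[0,L]$ is asymptotically normal as $L\to\infty$, with mean and variance asymptotic to
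\[
\frac{\sqrt2\,\Gamma(3/4)^2}{\pi}\,L\qquad\text{and}\qquad\Big(\frac{16\,\Gamma(3/4)^4}{3\pi^3}-\frac16\Big)L .
\]
\end{abstract}

\section{Introduction}

The flat metric is a standard tool for comparing measures whose total masses may differ. It is used in the theory of structured population models \cite{GLMC} and in optimal transport with creation and annihilation of mass \cite{PR}. In probability theory it has served since the work of Fortet and Mourier \cite{FM} and Dudley \cite{Dudley} to measure how far a sample is from its distribution. Jab{\l}o\'nski and Marciniak-Czochra \cite{JMC} showed that on the line it can be computed in time $O(n\log n)$, and they tested their algorithm on randomly placed Dirac masses.

To interpret a computed distance, one has to know how large it would be by chance alone. On the line this question has classical answers in two extreme situations, which correspond to the two experiments in \cite{JMC}. If all gaps between the atoms exceed $2$, the flat distance is the total variation distance. If the atoms lie in an interval of length $2$ and the total masses agree, it is the $1$-Wasserstein distance. The latter is the area between two distribution functions, and its limit law for uniform samples was found by Shepp \cite{Shepp} and Rice \cite{Rice} in terms of the Airy function. Between these extremes the flat distance is the value of an optimization problem in which transport competes with annihilation. Its order of magnitude is known \cite{Dudley}, and so is its convergence, after normalization, to the supremum of a Gaussian process \cite{GZ}. To our knowledge, neither the law of this supremum nor its mean has been computed.

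The same question arises for random matchings. For two samples of equal size, the flat distance is the cost of an optimal assignment with the concave cost $\min(|x-y|,2)$. Convex costs on the line are well understood, since the optimal assignment is monotone \cite{BL}. For concave power costs there are explicit upper bounds \cite{CDES} and limit theorems in which the limit is not evaluated \cite{GT}.

In this paper we solve the problem for the flat metric and uniformly distributed unit masses. We obtain the whole law, through its transforms, both for finite samples of arbitrary sizes (Theorem \ref{T1}) and in the Gaussian limit (Theorem \ref{T2}). From these formulas we deduce the asymptotic mean and variance for white noise in closed form (Theorem \ref{T3}), and the asymptotic cost of the optimal partial matching of two Poisson processes with arbitrary intensities (Theorem \ref{T4}).

The method is to vary the price of annihilation. The annihilated atoms cut the interval into blocks, and we show that four weights which describe these blocks satisfy a closed system of differential equations in the price. This system can be linearized, and it becomes one of the systems introduced by Krein in the theory of continuous orthogonal polynomials \cite{Krein,Denisov}. Following the optimal solution while blocks merge is the basis of the algorithms for partial transport in \cite{CT,Angrick}. Differential equations for the statistics of merging segments go back to real-space renormalization, see \cite{LMF}.

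Section \ref{Results} contains the definitions, the results and a comparison with the $1$-Wasserstein distance. The proofs are given in Section \ref{Proofs}, first for finite samples, then for white noise, and finally for long intervals.

\section{Flat distance between random measures}\label{Results}

\subsection{Flat metric}

\begin{definition}
For $r>0$ and finite measures $\mu,\nu$ on $\R$, let
\[
F_r(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ |f|\le r/2,\ \Lip(f)\le1\Big\}.
\]
The flat metric is $F_2$.
\end{definition}

Other values of $r$ correspond to a change of the unit of length. For a right-continuous function $S$ with left limits and $S(0)=0$, we take the supremum over the same test functions and put
\[
F_r(S;L)=\sup_f\Big\{f(L)S(L)-\int_0^Lf'(t)S(t)\,dt\Big\}.
\]
This is the flat norm of $dS$ on $(0,L]$. It equals $F_r(\mu,\nu)$ when the measures are concentrated on $(0,L]$ and $S(t)=(\mu-\nu)(0,t]$. It is a seminorm in $S$, and
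\begin{equation}\label{cont}
F_r(S;L)\le(L+r/2)\sup_{[0,L]}|S|.
\end{equation}

\subsection{Two finite samples}

Let $\mu_m^L$ and $\nu_n^L$ be sums of $m$ and $n$ unit Dirac masses at independent uniform points of $[0,L]$. For $\alpha,\beta>0$, $\sigma>\alpha+\beta$ and $s\ge0$, define
\begin{equation}\label{Z}
Z=\sum_{m,n\ge0}\frac{\alpha^m\beta^n}{m!\,n!}\int_0^\infty e^{-\sigma L}L^{m+n}\;\E\,e^{-sF_r(\mu_m^L,\nu_n^L)}\,dL .
\end{equation}
By uniqueness of power series and Laplace transforms, and by continuity in $L$, this function determines the law of $F_r(\mu_m^L,\nu_n^L)$ for all $m$, $n$ and $L$.

Throughout the paper $g=\sqrt{\alpha\beta}$. With $J$ and $I$ denoting Bessel functions, we define a function $\rho$ on $[0,\infty)$ by
\begin{equation}\label{rho}
\int_0^\infty e^{-pt}\rho(t)\,dt=\frac{J_{(\sigma+p)/s+1/2}(2g/s)}{J_{(\sigma+p)/s-1/2}(2g/s)}\quad(s>0),
\qquad
\rho(t)=e^{-\sigma t}\frac{I_1(2gt)}{t}\quad(s=0).
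\end{equation}
By Lemma \ref{Lrho} below, $\rho$ is positive and continuous, and $\int_0^r\rho<1$, also when $\sigma=\alpha+\beta$. Hence each of the two equations
\begin{equation}\label{omega}
\omega_\pm(x)=\pm\rho(r-x)\pm\int_0^{r-x}\rho(r-x-y)\,\omega_\pm(y)\,dy,\qquad0\le x\le r,
\end{equation}
has a unique continuous solution, given by a geometrically convergent iteration. We put
\[
\Omega_\pm(p)=1+\int_0^re^{-px}\omega_\pm(x)\,dx .
\]

\begin{theorem}\label{T1}
For all $r,\alpha,\beta>0$, $\sigma>\alpha+\beta$ and $s\ge0$,
\begin{equation}\label{main}
\frac1Z=\sigma-\frac{e^{-sr/2}}{\Omega_+(s/2)}\left(2\sqrt{\alpha\beta}\;\Omega_+(-s/2)+\frac{(\sqrt\alpha-\sqrt\beta)^2}{\Omega_-(s/2)}\right).
\end{equation}
\end{theorem}

\subsection{White noise and large samples}

Let $W$ be a standard Brownian motion, and let $W^L(t)=W(t)-tW(L)/L$ be the Brownian bridge on $[0,L]$. If $P$ is the uniform distribution on $[0,L]$, then Donsker's theorem and \eqref{cont} show that both statistics
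\[
\sqrt{mL}\;F_r\Big(\frac{\mu_m^L}m,P\Big),\qquad
\sqrt{\frac{mnL}{m+n}}\;F_r\Big(\frac{\mu_m^L}m,\frac{\nu_n^L}n\Big)
\]
converge in law to $F_r(W^L;L)$ as $m,n\to\infty$. To describe this limit, consider for $\kappa,s\ge0$ the kernel
\begin{equation}\label{K}
K(t)=\frac{e^{-\kappa t}}{\sqrt{2\pi t}}\;\E\exp\Big(-s\int_0^t|W^t(u)|\,du\Big),\qquad t>0,\qquad K(0)=\infty .
\end{equation}
It is known explicitly \cite{Shepp,Rice}. If $s>0$ and $-a_1,-a_2,\dots$ are the zeros of $\mathrm{Ai}'$, then
\[
K(t)=(s/4)^{1/3}\,e^{-\kappa t}\sum_{j\ge1}a_j^{-1}\exp\big(-(s^2/2)^{1/3}a_jt\big).
\]

\begin{definition}
The capacity $C(r)=C_{\kappa,s}(r)$ of the interval $[0,r]$ is given by
\[
\frac1{C(r)}=\min_\Pi\iint K(|x-y|)\,d\Pi(x)\,d\Pi(y),
\]
where $\Pi$ ranges over the probability measures on $[0,r]$.
\end{definition}

The minimum exists by lower semicontinuity. The double integral is called the energy of $\Pi$.

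\begin{theorem}\label{T2}
Let $r,\kappa,s>0$. The function $C$ is concave and strictly increasing. Put
\[
\Phi=\kappa+\frac s2\,C(r),\qquad\Psi=1+\frac s4\int_0^r\frac{d\gamma}{C'(\gamma)} .
\]
Then
\begin{align}
\int_0^\infty e^{-\kappa L}\;\E\,e^{-sF_r(W;L)+bW(L)}\,dL&=\frac1{\Phi-b^2/(2\Psi)}\qquad(b\in\R,\ b^2<2\kappa),\label{motion}\\
\int_0^\infty\frac{e^{-\kappa L}}{\sqrt{2\pi L}}\;\E\,e^{-sF_r(W^L;L)}\,dL&=\sqrt{\frac{\Psi}{2\Phi}} .\label{bridge}
\end{align}
\end{theorem}

\subsection{Long intervals}

\begin{theorem}\label{T3}
Fix $r>0$ and let
\[
c_r=\frac{\Gamma(3/4)^2}{\pi}\sqrt r,\qquad v_r=\Big(\frac{4\,\Gamma(3/4)^4}{3\pi^3}-\frac1{24}\Big)r^2 .
\]
As $L\to\infty$, we have $\E F_r(W;L)=c_rL+O(1)$ and $\Var F_r(W;L)\sim v_rL$. Both
\[
\frac{F_r(W;L)-c_rL}{\sqrt{v_rL}}\qquad\text{and}\qquad\frac{F_r(W^L;L)-c_rL}{\sqrt{v_rL}}
\]
converge in law to the standard normal distribution.
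\end{theorem}

For unit masses, $F_r$ is the least cost of a partial matching in which a pair costs its length and an unmatched atom costs $r/2$, see Lemma \ref{Lmatch}. The next theorem solves this matching problem for Poisson points.

\begin{theorem}\label{T4}
Let $\mu^L,\nu^L$ be independent Poisson processes on $[0,L]$ with fixed intensities $\alpha,\beta>0$. Let $h(r)=\Omega_-(0)^2$, where \eqref{omega} is taken with $\rho(t)=e^{-(\alpha+\beta)t}I_1(2gt)/t$, and put
\[
D(r)=\frac12\left((\sqrt\alpha+\sqrt\beta)^2\,h(r)+\frac{(\sqrt\alpha-\sqrt\beta)^2}{h(r)}\right).
\]
For fixed $r>0$ and $L\to\infty$, the ratio $F_r(\mu^L,\nu^L)/L$ tends to $\frac12\int_0^rD(\gamma)\,d\gamma$ in mean square. The number of unmatched atoms in an optimal matching, divided by $L$, tends to $D(r)$ in probability.
\end{theorem}

\subsection{Comparison with the $1$-Wasserstein distance}

Table \ref{Tab} compares the two norms of $dW^L$. They coincide for $L\le2$. The values for the Wasserstein norm $\int_0^L|W^L|$ follow from \cite{Shepp} by scaling.

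\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Metric & Mean & Variance & Standardized law\\
\hline
Wasserstein & $\frac{\sqrt{2\pi}}8L^{3/2}$ & $\big(\frac7{60}-\frac\pi{32}\big)L^3$ & not normal, the same for all $L$\\
\hline
Flat, $L\to\infty$ & $\sim0.67597\ldots\cdot L$ & $\sim0.22120\ldots\cdot L$ & asymptotically normal\\
\hline
\end{tabular}
\caption{Limit statistics for uniform samples on $[0,L]$.}\label{Tab}
\end{table}

\section{Computation of the laws}\label{Proofs}

\subsection{The law for finite samples}

In this subsection we prove Theorem \ref{T1}. We write $\theta=\theta(r)=e^{-sr/2}$.

\subsubsection{Reduction to blocks}

Let $\mu-\nu=\sum_{i=1}^N\epsilon_i\delta_{t_i}$, where $0<t_1<\dots<t_N<L$ and $\epsilon_i=\pm1$. For a set $U$ of indices with $\sum_{i\notin U}\epsilon_i=0$, put
\[
R_U(t)=\sum_{i\notin U,\ t_i\le t}\epsilon_i,\qquad\cost(U)=\int_0^L|R_U(t)|\,dt+\frac r2|U| .
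\]
This is the cost of the best matching that leaves $U$ unmatched. The first statement of the next lemma is a form of the known duality for the flat metric, see \cite{PR}.

\begin{lemma}\label{Lmatch}
We have $F_r(\mu,\nu)=\min_U\cost(U)$. A set $U$ is a minimizer if and only if there is a $1$-Lipschitz function $f:[0,L]\to[0,r]$ such that
\begin{equation}\label{cert}
f'=-\sgn R_U\ \text{ a.e. on }\{R_U\ne0\},\qquad f(t_i)=\frac{1+\epsilon_i}2\,r\ \text{ for }i\in U.
\end{equation}
For fixed $r$ and fixed signs, the minimizer is unique for almost all positions of the atoms.
\end{lemma}

\begin{proof}
For a $1$-Lipschitz $f$ with values in $[0,r]$,
\[
\int\Big(f-\frac r2\Big)d(\mu-\nu)=-\int_0^Lf'R_U+\sum_{i\in U}\epsilon_i\Big(f(t_i)-\frac r2\Big)\le\cost(U),
\]
with equality exactly under \eqref{cert}. The supremum defining $F_r$ is attained, so for the first two statements it suffices to find $U$ with $\cost(U)\le F_r(\mu,\nu)$.

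Equip the line with the metric $\min(|t-t'|,r)$ and add a point $\partial$ at distance $r/2$ from all others. The test functions for $F_r$ are the $1$-Lipschitz functions on this space that vanish at $\partial$. Add unit atoms at $\partial$ so that both measures have mass $N$. By the Kantorovich--Rubinstein and Birkhoff theorems, $F_r(\mu,\nu)$ is the cost of a perfect matching. Let $U$ consist of the atoms matched to $\partial$ or over a distance at least $r$. The other pairs on the line have total length at least $\int|R_U|$, as required.

Finally, $\cost(U)$ is an affine function of the distances between consecutive atoms, with coefficients $|R_U|$. These coefficients determine $U$, since $|R_U|$ jumps at $t_i$ exactly when $i\notin U$. Hence ties occur only on finitely many hyperplanes.
\end{proof}

If $U$ is the minimizer, then $R_U$ vanishes near every atom of $U$. Otherwise $f$ would be strictly monotone at an interior extremum. Thus the atoms of $U$ cut $R_U$ into paths of the following kind.

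A \emph{block} is an integer-valued step function $R$ on an interval $[0,T]$, with finitely many jumps $\pm1$, which begins and ends at $0$. It consists of \emph{gaps}, where $R=0$, alternating with positive or negative \emph{excursions}. Its first and last pieces are gaps. We measure sets of blocks by the \emph{weight}
\begin{equation}\label{weight}
g^{\,\text{number of jumps}}\exp\Big(-\sigma T-s\int_0^T|R|\Big),
\end{equation}
integrated over all holding times and summed over all sequences of jumps. The total weight is at most $1/(\sigma-2g)$.

\begin{lemma}\label{Lrho}
Let $\sigma\ge2g$ and $s\ge0$. Formula \eqref{rho} defines a continuous function with $0<\rho\le g$ and $\int_0^\infty\rho\le1$. The last inequality is strict if $\sigma>2g$. Under the weight \eqref{weight}, the length of a nonnegative block and the length of a positive excursion, including its two outer jumps, have the respective densities
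\begin{equation}\label{xieta}
\xi(t)=g^{-1}e^{st/2}\rho(t),\qquad\eta(t)=g\,e^{-st/2}\rho(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ and $\eta$ be these densities, and define $\rho$ by the first formula. A positive excursion is a nonnegative block raised by $1$, with two more jumps. Thus $\eta(t)=g^2e^{-st}\xi(t)$, which is the second formula.

For $s=0$, counting Dyck paths gives $\xi(t)=e^{-\sigma t}\sum_j(gt)^{2j}/(j!\,(j+1)!)$. This is \eqref{rho}. It follows that $\rho\le g$, and that $\int_0^\infty\rho$ is the smaller root of $x+1/x=\sigma/g$. For $s>0$, the contribution of each Dyck path is smaller and is still continuous in $t$. This proves the bounds and the continuity.

Decomposition into gaps and excursions gives $\hat\xi(p)=1/(\sigma+p-\hat\eta(p))$ for the Laplace transforms, that is,
\[
\hat\rho(p)=\frac{g}{\sigma+p+s/2-g\hat\rho(p+s)} .
\]
The convergents of the resulting continued fraction count blocks of bounded height, so they increase to $\hat\rho(p)$. For $s>0$ this is the classical continued fraction for the ratio in \eqref{rho}, see \cite[10.10.1]{DLMF}.
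\end{proof}

Call a block \emph{feasible at $r$} if there is a $1$-Lipschitz $f:[0,T]\to[0,r]$ with $f'=-\sgn R$ on the excursions. Each end of the block may be left free, or it may be prescribed to be \emph{low} ($f=0$) or \emph{high} ($f=r$). We denote the weight of the feasible blocks by
\begin{itemize}
\item $w(r)$ if both ends are free,
\item $z(r)$ if exactly one end is prescribed,
\item $x(r)$ if both ends are low, or both are high,
\item $y(r)$ if one end is low and the other is high.
\end{itemize}
In each case the weight refers to one fixed choice of the end conditions. It does not depend on this choice, because \eqref{weight} is invariant under change of sign and reversal of time.

\begin{lemma}\label{Ltransfer}
For $\sigma>\alpha+\beta$,
\begin{equation}\label{transfer}
Z=w+z^2\,\frac{\theta(\alpha+\beta)+2g^2\theta^2(y-x)}{1-\theta(\alpha+\beta)x+g^2\theta^2(x^2-y^2)} .
\end{equation}
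\end{lemma}

\begin{proof}
Sorting the atoms turns \eqref{Z} into the sum over all sign sequences, and the integral over all $m+n+1$ spacings, of $\alpha^m\beta^ne^{-\sigma L-sF_r}$. By Lemma \ref{Lmatch}, we may instead integrate $\alpha^m\beta^ne^{-\sigma L-s\cost(U)}$ over all pairs of a configuration and a set $U$ for which \eqref{cert} is solvable.

Cut such a pair at the atoms of $U$. Each of them contributes $\alpha\theta$ or $\beta\theta$. Each block has equally many jumps of the two signs, so it contributes \eqref{weight}. The values of $f$ at the cuts are prescribed, so \eqref{cert} is solvable if and only if every block is feasible with the corresponding end conditions. Summing over $j=|U|$, we get
\[
Z=w+z^2\sum_{j\ge1}\mathbf1^{\mathsf T}(\Lambda M)^{j-1}\Lambda\mathbf1,\qquad
\Lambda=\begin{pmatrix}\alpha\theta&0\\0&\beta\theta\end{pmatrix},\quad M=\begin{pmatrix}x&y\\y&x\end{pmatrix}.
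\]
All entries are nonnegative, $z\ge1/\sigma$, and $Z\le1/(\sigma-\alpha-\beta)$. Hence the matrix series converges, and its sum is $(\Lambda^{-1}-M)^{-1}$. This gives \eqref{transfer}.
\end{proof}

\subsubsection{Zigzags and the Krein system}

A \emph{zigzag} is a sequence of $j\ge0$ positive steps $\ell_1,\dots,\ell_j$, with the measure $\prod_i\rho(\ell_i)\,d\ell_i$. Its heights are $\zeta_0=0$ and $\zeta_i=\ell_1-\ell_2+\dots\pm\ell_i$. Let $A_r(p)$ be the integral of $e^{-p\zeta_j}$ over all zigzags with even $j$ and all heights in $[0,r]$. Let $B_r(p)$ be the same integral for odd $j$. A \emph{crossing of height $\gamma$} is a zigzag with odd $j$, all heights in $[0,\gamma]$, and $\zeta_j=\gamma$.

Let $G_r$ be the operator on $[0,r]$ with kernel $G_r(t,t')=\rho(r-t-t')$, where $\rho=0$ on the negative half-line. Its norm on $C[0,r]$ and on $L^2(0,r)$ is at most $\int_0^r\rho<1$. In the variables $\zeta_i$ for even $i$ and $r-\zeta_i$ for odd $i$, the measure on zigzags becomes a product of kernels $G_r$. Since $\omega_\pm=\sum_{j\ge1}(\pm1)^jG_r^j(0,\cdot)$, this gives
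\begin{equation}\label{OAB}
\Omega_\pm(p)=A_r(p)\pm e^{-pr}B_r(-p).
\end{equation}
It also shows that the height of a crossing has the locally bounded density
\[
k(\gamma)=\sum_{j\text{ odd}}G_\gamma^j(0,0)\ge0 .
\]
In the differential equations below, a prime denotes the derivative in $r$, and the equations are understood in integral form.

\begin{lemma}\label{LKrein}
For every real $p$ we have $A_0(p)=1$, $B_0(p)=0$ and
\begin{equation}\label{krein}
A_r(p)'=k(r)e^{-pr}B_r(-p),\qquad B_r(p)'=k(r)e^{-pr}A_r(-p).
\end{equation}
Consequently,
\begin{equation}\label{det}
A_r(p)A_r(-p)-B_r(p)B_r(-p)=1,\qquad\Omega_\pm(0)=\exp\Big(\pm\int_0^rk\Big).
\end{equation}
\end{lemma}

\begin{proof}
Almost every nonempty zigzag with heights in $[0,r]$ attains its greatest height $\gamma$ only once, at an odd index. The part up to this index is a crossing of height $\gamma$. After the reflection $\zeta\mapsto\gamma-\zeta$, the rest is an arbitrary zigzag with heights in $[0,\gamma]$, whose number of steps has the parity opposite to that of $j$. Integration over $\gamma\le r$ gives \eqref{krein}. By \eqref{krein}, the first expression in \eqref{det} has derivative zero, and $(A_r(0)\pm B_r(0))'=\pm k\,(A_r(0)\pm B_r(0))$.
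\end{proof}

\subsubsection{Differential equations for the blocks}

The next lemma is the main step. As $r$ grows, a block can become feasible or cease to be feasible, and both events are governed by the same function $k$.

\begin{lemma}\label{Lode}
Let $\sigma>2g$, $k_1=g\theta k$ and $k_2=k/(g\theta)$. Then $w=z=x=y=1/\sigma$ at $r=0$, and
\begin{equation}\label{ode}
w'=2k_1z^2,\qquad z'=k_1(x+y)z,\qquad x'=2k_1xy,\qquad y'=k_1(x^2+y^2)-k_2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the values of $r$ at which a block is feasible.} Given a block, let $u$ and $v$ be the continuous functions that vanish at $0$, have slope $-\sgn R$ on the excursions, and have slopes $+1$ and $-1$, respectively, on the gaps. The conditions on the slope of $f$ say that $f(t')-f(t)\le\delta(t,t')$ for all $t,t'$, where
\[
\delta(t,t')=u(t')-u(t)\quad(t\le t'),\qquad\delta(t,t')=v(t')-v(t)\quad(t'\le t).
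\]
The function $\delta$ satisfies the triangle inequality, because $u-v$ is nondecreasing. The remaining conditions have the form $f_-\le f\le f_+$. Here $f_-=0$, except that $f_-=r$ at a high end, and $f_+=r$, except that $f_+=0$ at a low end. A suitable $f$ exists if and only if
\[
f_-(t')-f_+(t)\le\delta(t,t')\qquad\text{for all }t,t'.
\]
Necessity is clear, and for sufficiency one takes $f(t')=\inf_t\,(f_+(t)+\delta(t,t'))$.

The left-hand side is $-r$, $0$ or $r$. Hence feasibility amounts to the inequality $r\ge r_-:=\max(-\delta)$, some conditions that do not involve $r$, and, only when one end is low and the other high, an inequality $r\le r_+$. If the left end is low and the right end is high, then $r_+=u(T)$. We put $r_+=\infty$ when there is no upper bound. The set of feasible $r$ is either empty or the interval from $r_-$ to $r_+$, so
\begin{equation}\label{inout}
\mathbf1\{\text{feasible at }r\}=\mathbf1\{r_-\le r,\text{ feasible at }r_-\}-\mathbf1\{r_+<r,\text{ feasible at }r_+\}.
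\end{equation}
We have $r_-=0$ exactly when the block is a single gap. These blocks are feasible at $0$ under all end conditions, and their weight is $1/\sigma$.

\emph{Step 2: blocks that become feasible.} Let $r_-=\gamma>0$. Then $\gamma$ is either the largest fall of $u$ or the largest rise of $v$. In the first case it is attained on a segment $[t,t']$ that begins and ends with a whole positive excursion, possibly the same one. In the second case these excursions are negative. Different segments of this kind give different linear forms in the lengths of the gaps and excursions. Therefore the maximizing segment is unique for almost every block.

Consider the first case. Any $f$ that shows feasibility at $\gamma$ must satisfy $f(t)=\gamma$ and $f(t')=0$, and it must equal $\gamma+u-u(t)$ on $[t,t']$. This segment consists of $j+1$ positive excursions, on which $u$ falls, alternating with $j$ nonpositive blocks, on which $u$ rises. Their lengths $\ell_1,\dots,\ell_{2j+1}$ form a crossing of height $\gamma$. By \eqref{xieta}, they have the density
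\[
\eta(\ell_1)\,\xi(\ell_2)\cdots\eta(\ell_{2j+1})=g\,e^{-s\gamma/2}\prod_i\rho(\ell_i).
\]
Thus such segments have weight $k_1(\gamma)\,d\gamma$. The part before $t$ is a block feasible at $\gamma$ with a high right end. The part after $t'$ is a block feasible at $\gamma$ with a low left end. Both keep the original condition at their outer end. Conversely, any three such parts form a block that is feasible at $\gamma$ and has $r_-=\gamma$, and their weights multiply.

The second case is symmetric, with high and low exchanged. Adding the two cases, we find that the first term of \eqref{inout} has weight $1/\sigma$ plus the integral over $(0,r]$ of
\[
k_1(zz+zz),\qquad k_1(xz+yz),\qquad k_1(xy+yx),\qquad k_1(yy+xx)
\]
for $w$, $z$, $x$ and $y$, respectively.

\emph{Step 3: blocks that cease to be feasible.} The second term of \eqref{inout} concerns only $y$. Let the left end be low and the right end high. The block is feasible at $\gamma=r_+=u(T)$ if and only if $f=u$ is admissible, that is, $0\le u\le\gamma$. It then consists of $j+1$ nonpositive blocks alternating with $j$ positive excursions, whose lengths form a crossing of height $\gamma$. Their density is
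\[
\xi(\ell_1)\,\eta(\ell_2)\cdots\xi(\ell_{2j+1})=g^{-1}e^{s\gamma/2}\prod_i\rho(\ell_i).
\]
Hence the second term has weight $\int_0^rk_2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{T1}}

By \eqref{ode}, $(xw-z^2)'=2k_1y\,(xw-z^2)$, so $xw=z^2$. Moreover, $(y\pm x)'=k_1(y\pm x)^2-k_2$. It follows that the vectors
\[
(p_1,p_2)=\frac1z\,(y+x,\,1),\qquad(q_1,q_2)=\frac wz\,(y-x,\,1)
\]
both solve the linear system $\psi_1'=-k_2\psi_2$, $\psi_2'=-k_1\psi_1$. Their initial values are $(2,\sigma)$ and $(0,1)$, and $p_1q_2-p_2q_1=2$. We substitute
\[
z=\frac1{p_2},\quad w=\frac{q_2}{p_2},\quad x=\frac1{p_2q_2},\quad y+x=\frac{p_1}{p_2},\quad y-x=\frac{q_1}{q_2}
\]
in \eqref{transfer}. With $\Delta=p_2q_2-g^2\theta^2p_1q_1-\theta(\alpha+\beta)$, this gives
\begin{equation}\label{Zq}
Z=\frac{q_2}{p_2}+\frac{\theta(\alpha+\beta)q_2+2g^2\theta^2q_1}{p_2\Delta}=\frac{q_2^2-g^2\theta^2q_1^2}{\Delta} .
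\end{equation}

Write $A_\pm=A_r(\pm s/2)$ and $B_\pm=B_r(\pm s/2)$. By \eqref{krein}, the vectors $(A_-,-gB_+)$ and $(-B_-/g,A_+)$ solve the same linear system, with initial values $(1,0)$ and $(0,1)$. Therefore
\[
(q_1,q_2)=(-B_-/g,\,A_+),\qquad(p_1,p_2)=\sigma(q_1,q_2)+2(A_-,\,-gB_+),
\]
and \eqref{Zq} becomes
\[
\frac1Z=\sigma-\frac{2g(A_+B_+-\theta^2A_-B_-)+\theta(\alpha+\beta)}{A_+^2-\theta^2B_-^2} .
\]
By \eqref{OAB}, the denominator is $\Omega_+(s/2)\,\Omega_-(s/2)$. By \eqref{det} and \eqref{OAB},
\[
A_+B_+-\theta^2A_-B_-+\theta=(B_++\theta A_-)(A_+-\theta B_-)=\theta\,\Omega_+(-s/2)\,\Omega_-(s/2).
\]
Since $\alpha+\beta-2g=(\sqrt\alpha-\sqrt\beta)^2$, we obtain \eqref{main}. \qed

\subsection{The law for white noise}

\subsubsection{Expansion for small $s$}

For general parameters $\sigma>\alpha+\beta$ and $s\ge0$, define
\[
h(r)=\Omega_-(0)^2=\exp\Big(-2\int_0^rk\Big),\qquad H(r)=\int_0^rh,\qquad H^*(r)=\int_0^r\frac1h .
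\]
The function $h$ is positive and nonincreasing, so $H$ is concave. We write \eqref{main} as
\begin{equation}\label{XY}
\frac1Z=\sigma-2g+2gX-(\sqrt\alpha-\sqrt\beta)^2\,\frac\theta Y,
\end{equation}
where $X=1-\theta\,\Omega_+(-s/2)/\Omega_+(s/2)$ and $Y=\Omega_+(s/2)\,\Omega_-(s/2)$.

\begin{lemma}\label{Lsmall}
For $0<s\le1$,
\[
X=\frac s2\,H\,\big(1+O(s)\big),\qquad Y=1+\frac s4\,(H+H^*-2r)\,\big(1+O(s)\big).
\]
The implied constants depend only on $r$ and on an upper bound for $H(r)H^*(r)$.
\end{lemma}

\begin{proof}
Let $p=s/2$ and $\tilde B_r=e^{-pr}B_r(-p)$. Then $Y=A_r(p)^2-\tilde B_r^2$, and \eqref{krein} gives $Y'=2p\tilde B_r^2$. By the definition of $B_r$, the number $\tilde B_r$ lies between $e^{-pr}B_r(0)$ and $B_r(0)$. By \eqref{OAB} and \eqref{det}, $4B_r(0)^2=h+1/h-2$. This proves the second formula.

For the first, let $P=A_r(p)-B_r(p)$ and $Q=e^{-pr}(A_r(-p)-B_r(-p))$. Then $X=(P-Q)/\Omega_+(p)$, $P'=-kQ$ and $Q'=-kP-pQ$. Hence the functions
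\[
u=\tfrac12e^{pr/2}h^{-1/2}(P+Q),\qquad v=\tfrac12e^{pr/2}h^{1/2}(P-Q)
\]
satisfy
\[
u'=\frac{p}{2h}\,v,\qquad v'=\frac{ph}2\,u,\qquad u(0)=1,\quad v(0)=0 .
\]
Both are nondecreasing, so $pH/2\le v\le pHu/2$. The first equation then gives $u\le\exp(p^2HH^*/4)$. Finally, $\omega_+\ge0$ and $\Omega_+(0)=h^{-1/2}$, so $h^{1/2}\Omega_+(p)$ lies between $e^{-pr}$ and $1$. Thus $X=2v\,(1+O(s))=pH\,(1+O(s))$.
\end{proof}

\subsubsection{Reduction to a capacity}

Let $\tilde K=\rho+\rho*\rho+\cdots$. This function is continuous and integrable on $[0,\infty)$. Let $\Xi$ be the random walk on $\mathbb Z+\frac12$ that starts at $\frac12$ and jumps to each neighbour at rate $g$. Then
\begin{equation}\label{Kd}
\tilde K(t)=g\,e^{-(\sigma-2g)t}\;\E\Big[\exp\Big(-s\int_0^t|\Xi|\Big);\ |\Xi(t)|=\tfrac12\Big].
\end{equation}
Indeed, a path of $\Xi$ with $j$ jumps has density $g^je^{-2gt}$. Cut it at the jumps between $\frac12$ and $-\frac12$. On each piece, $|\Xi|-\frac12$ is a nonnegative block. A piece of length $\ell$ therefore contributes $e^{-s\ell/2}\xi(\ell)=\rho(\ell)/g$, and each cut contributes $g$.

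The formula in the next lemma belongs to Krein's theory, see \cite{Denisov}. Positivity of minimizers for completely monotone kernels is proved in \cite{SS}. We include short proofs of both facts.

\begin{lemma}\label{Lcap}
We have
\[
\frac1{H(r)}=\min\Big\{\int\psi^2+\iint\tilde K(|x-y|)\,\psi(x)\psi(y)\,dx\,dy:\ \psi\in L^2(0,r),\ \int\psi=1\Big\},
\]
and the minimizer is a probability density.
\end{lemma}

\begin{proof}
Let $V\psi(x)=\int_0^x\rho(x-y)\psi(y)\,dy$ on $[0,r]$. The operator of the quadratic form is
\[
T_r=(I-V)^{-1}+(I-V^*)^{-1}-I=(I-V^*)^{-1}(I-V^*V)(I-V)^{-1}.
\]
It is positive definite because $\|V\|<1$. Let $\varphi_r=T_r^{-1}1$. The minimum equals $1/\int\varphi_r$, and it is attained at a positive multiple of $\varphi_r$.

We have $G_r\psi(x)=V\psi(r-x)$, and $G_r$ is symmetric. Hence $V^*V=G_r^2$ and $V^*1=G_r1$, which gives $\varphi_r=(I-V)(I+G_r)^{-1}1$. Evaluating at $0$ and using the symmetry $x\mapsto r-x$ of $T_r$, we obtain
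\[
\varphi_r(r)=\varphi_r(0)=\big((I+G_r)^{-1}1\big)(0)=\Omega_-(0).
\]
Extend $\varphi_r$ by zero. For $r_1>r$,
\[
\int\varphi_{r_1}-\int\varphi_r=\langle\varphi_{r_1},1-T_{r_1}\varphi_r\rangle
=\int_r^{r_1}\varphi_{r_1}(x)\Big(1-\int_0^r\tilde K(x-y)\varphi_r(y)\,dy\Big)dx .
\]
The function $\varphi_r(x)$ is jointly continuous for $0\le x\le r$, as one sees by rescaling its equation to $[0,1]$. Hence $\frac d{dr}\int\varphi_r=\varphi_r(r)^2=h(r)$, and $\int\varphi_r=H(r)$.

It remains to prove that $\varphi_r\ge0$. By \eqref{Kd} and the symmetry of the walk, $\tilde K(t)$ is $g/2$ times the quadratic form of a self-adjoint semigroup at the indicator of $\{\pm\frac12\}$. Thus $\tilde K(t)=\int e^{-at}\,d\mathfrak m(a)$ for a finite measure $\mathfrak m$ on $[\sigma-2g,\infty)$. The Fourier transform of $\delta_0+\tilde K(|\cdot|)$ at the frequency $q$ is $\tau(q^2)$, where
\[
\tau(\zeta)=1+\int\frac{2a}{a^2+\zeta}\,d\mathfrak m(a).
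\]
The function $1-1/\tau$ is holomorphic off $(-\infty,0]$ and maps the upper half-plane into the lower one. It is positive and bounded on $(0,\infty)$, and it vanishes at $+\infty$. By the characterization of Stieltjes functions \cite[Chapter 7]{SSV}, it is a positive mixture of the functions $1/(a^2+\zeta)$ with $a>0$. Therefore $1-1/\tau(q^2)$ is the Fourier transform of a function $\iota\ge0$ with $\int\iota<1$.

Put $\chi=\varphi_r+\tilde K(|\cdot|)*\varphi_r$ on $\R$, so that $\varphi_r=\chi-\iota*\chi$. The function $\chi$ is bounded, equals $1$ on $[0,r]$, and equals $\iota*\chi$ elsewhere. Since $\int\iota<1$, this forces $\sup\chi=1$. Hence $\varphi_r\ge1-\int\iota>0$ on $[0,r]$.
\end{proof}

\subsubsection{Proof of Theorem \ref{T2}}

Fix $\kappa,s>0$ and $b$ with $b^2<2\kappa$. For large $\lambda$, choose $\alpha,\beta,\sigma$ so that
\[
2g=\lambda,\qquad\sqrt\alpha-\sqrt\beta=b/\sqrt2,\qquad\sigma=\lambda+\kappa,
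\]
and apply the preceding results with $s/\sqrt\lambda$ in place of $s$. We mark the resulting quantities by the subscript $\lambda$. Note that $\sigma-\alpha-\beta=\kappa-b^2/2>0$.

\emph{Step 1: the limit of $Z_\lambda$.} Let $S_\lambda$ be the difference of independent Poisson counting processes with rates $\alpha$ and $\beta$, divided by $\sqrt\lambda$. By \eqref{Z},
\[
Z_\lambda=\int_0^\infty e^{-(\kappa-b^2/2)L}\;\E\,e^{-sF_r(S_\lambda;L)}\,dL .
\]
The process $S_\lambda$ converges in law to $W(t)+bt$. By \eqref{cont} and dominated convergence,
\begin{equation}\label{drift}
Z_\lambda\to\int_0^\infty e^{-(\kappa-b^2/2)L}\;\E\,e^{-sF_r(W+bt;L)}\,dL .
\end{equation}
By the Cameron--Martin formula, this is the left-hand side of \eqref{motion}.

\emph{Step 2: $\sqrt\lambda\,H_\lambda(r)\to C(r)$ for every $r>0$.} Let $K_\lambda=\tilde K_\lambda/\sqrt\lambda$. Apply to \eqref{Kd} the local limit theorem and the invariance principle for random walk bridges \cite{Liggett}. They give $K_\lambda(t)\to K(t)$ for each $t>0$, and $K_\lambda(t)\le\mathrm{const}\cdot t^{-1/2}$. The functions $K_\lambda$ are decreasing and $K$ is continuous, so the convergence is uniform on compact subsets of $(0,\infty)$. By Lemma \ref{Lcap},
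\begin{equation}\label{minl}
\frac1{\sqrt\lambda\,H_\lambda(r)}=\min_\psi\Big\{\frac1{\sqrt\lambda}\int\psi^2+\iint K_\lambda(|x-y|)\,\psi(x)\psi(y)\,dx\,dy\Big\},
\end{equation}
where $\psi$ may be restricted to probability densities on $[0,r]$.

Take a subsequence along which \eqref{minl} tends to its lower limit and the minimizers converge weakly to a probability measure $\Pi$. For every $\varepsilon>0$, this lower limit is at least $\iint K(\max(|x-y|,\varepsilon))\,d\Pi\,d\Pi$. Letting $\varepsilon\to0$, we see that it is at least $1/C(r)$.

Conversely, let $\Pi$ attain $1/C(r)$, and let $\psi_\varepsilon$ be its convolution with the uniform density on $[0,\varepsilon]$. The energy of $\psi_\varepsilon$ tends to $1/C(r)$ as $\varepsilon\to0$. Indeed, the smoothed kernels converge to $K(|t|)$ for $t\ne0$. They are also bounded by a constant multiple of $|t|^{-1/2}$, which is comparable to $K(|t|)$ on $[-r,r]$. Use the bounded density $\psi_\varepsilon$ in \eqref{minl} for the interval $[0,r+\varepsilon]$, and note that $H_\lambda(r)\ge\frac r{r+\varepsilon}H_\lambda(r+\varepsilon)$ by concavity. Letting first $\lambda\to\infty$ and then $\varepsilon\to0$, we find that the upper limit of \eqref{minl} is at most $1/C(r)$.

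\emph{Step 3: proof of \eqref{motion}.} The function $C$ is concave as a limit of concave functions. The uniform measure shows that $C(r)\ge r/(2\int_0^\infty K)$. So $C$ is unbounded, and its one-sided derivatives are positive. By concavity, $\sqrt\lambda\,h_\lambda\to C'$ wherever $C$ is differentiable. Since $1/h_\lambda$ is nondecreasing, bounded convergence gives
\[
\frac{H_\lambda^*(r)}{\sqrt\lambda}\to\int_0^r\frac{d\gamma}{C'(\gamma)} .
\]
In particular, $H_\lambda H_\lambda^*$ stays bounded. Lemma \ref{Lsmall} now gives $\lambda X_\lambda\to sC(r)/2$ and $Y_\lambda\to\Psi$, while $\theta_\lambda\to1$. By \eqref{XY}, $1/Z_\lambda\to\Phi-b^2/(2\Psi)$.

\emph{Step 4: proof of \eqref{bridge}.} Conditioning on $W(L)=x$, we write the left-hand side of \eqref{motion} as $\int e^{bx}q(x)\,dx$, where
\[
q(x)=\int_0^\infty\frac{e^{-\kappa L-x^2/(2L)}}{\sqrt{2\pi L}}\;\E\,e^{-sF_r(W^L+xt/L;\,L)}\,dL .
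\]
This function is continuous by dominated convergence. The right-hand side of \eqref{motion} is the same transform of $\sqrt{\Psi/(2\Phi)}\,\exp(-\sqrt{2\Phi\Psi}\,|x|)$. The two transforms agree near $b=0$, so the two functions are equal. Taking $x=0$ gives \eqref{bridge}. \qed

\subsection{The limits on long intervals}

\subsubsection{Reduction to independent pieces}

The existence of the limits follows from a standard subadditivity argument. The exact formulas are needed to identify them.

\begin{lemma}\label{Ladd}
Let $S$ be a Brownian motion with drift, or a difference of two independent Poisson processes. There are constants $c,v\ge0$ such that $\E F_r(S;L)-cL$ is nonnegative and bounded, $\Var F_r(S;L)/L\to v$, and $(F_r(S;L)-cL)/\sqrt L$ converges in law to $N(0,v)$.
\end{lemma}

\begin{proof}
Write $F[t_0,t_1]$ for the flat norm of $dS$ on $(t_0,t_1]$. For $t_0<t_1<t_2$, we claim that
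\begin{equation}\label{defect}
0\le F[t_0,t_1]+F[t_1,t_2]-F[t_0,t_2]\le3r\sup_{0\le t\le r}|S(t_1+t)-S(t_1)| .
\end{equation}
The first inequality is clear. For the second, take test functions $f_1,f_2$ on the two intervals. Replace $f_2(t)$ by the nearest point of the interval with endpoints $f_1(t_1)\pm(t-t_1)$. Together with $f_1$, this gives a test function on $[t_0,t_2]$. The change in $f_2$ is $2$-Lipschitz, is bounded by $r$, and vanishes for $t\ge t_1+r$. Integration by parts gives \eqref{defect}.

The defect in \eqref{defect} thus has a uniformly bounded second moment. In particular, $\E F[0,L]$ is subadditive, and it becomes superadditive after a constant is subtracted. Fekete's lemma gives the statement on the mean.

Fix $\ell$ and divide $[0,N\ell]$ into $N$ pieces of length $\ell$, by repeatedly halving the number of pieces as evenly as possible. At depth $j\le\log_2N$ there are at most $2^j$ defects, and they are independent. Hence the sum of all defects has standard deviation $O(\sum_j2^{j/2})=O(\sqrt N)$. With $N=\lfloor L/\ell\rfloor$, it follows that $F[0,L]-\E F[0,L]$ differs from a sum of $N$ independent centred copies of $F[0,\ell]$ by a variable of $L^2$ norm $O(\sqrt{L/\ell})+O_\ell(1)$.

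Therefore the upper and lower limits of $(\Var F[0,L]/L)^{1/2}$ are both within $O(\ell^{-1/2})$ of $(\Var F[0,\ell]/\ell)^{1/2}$. Since $\ell$ is arbitrary, they coincide. The last statement follows from the central limit theorem for the independent copies, on letting $\ell\to\infty$.
\end{proof}

\subsubsection{Proof of Theorem \ref{T4}}

Take $\sigma=\alpha+\beta+\kappa$ with $\kappa>0$. Then $Z=\int_0^\infty e^{-\kappa L}\,\E e^{-sF_r(\mu^L,\nu^L)}\,dL$. The function $h$ depends continuously on $\kappa,s\ge0$, uniformly on $[0,r]$, because the series for $\omega_\pm$ are dominated by those for $\kappa=s=0$. We compare the terms of first order in $s$ in \eqref{XY}, using Lemma \ref{Lsmall}. This gives
\[
\kappa^2\int_0^\infty e^{-\kappa L}\,\E F_r(\mu^L,\nu^L)\,dL=gH+(\sqrt\alpha-\sqrt\beta)^2\,\frac{H+H^*}4,
\]
where $H$ and $H^*$ are taken at $s=0$. As $\kappa\to0$, the left-hand side tends to the constant $c$ of Lemma \ref{Ladd}, and the right-hand side tends to $\frac12\int_0^rD$. The variance is $O(L)$, so the convergence holds in mean square.

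By Lemma \ref{Lmatch}, the function $r\mapsto F_r(\mu^L,\nu^L)/L$ is concave, and $|U|/(2L)$ is a supergradient of it when $U$ is optimal. The limit function has the continuous derivative $D/2$. Bounding the supergradient by difference quotients on both sides proves the last statement. \qed

\subsubsection{Proof of Theorem \ref{T3}}

\emph{Step 1: the capacity near $\kappa=s=0$.} For $\kappa=s=0$ the kernel is the Riesz kernel $(2\pi t)^{-1/2}$. It is classical that its energy on $[0,r]$ has a unique minimizer $\Pi_0$, with density proportional to $(x(r-x))^{-1/4}$, see \cite[Chapter II]{Landkof}. Selberg's integral in two variables \cite{FW} gives, for $\gamma>-1/2$,
\[
\iint|x-y|^{2\gamma}\,d\Pi_0\,d\Pi_0=r^{2\gamma}\,
\frac{\Gamma(\frac32)^2\,\Gamma(\frac34+\gamma)^2\,\Gamma(1+2\gamma)}{\Gamma(\frac34)^2\,\Gamma(\frac32+\gamma)\,\Gamma(\frac32+2\gamma)\,\Gamma(1+\gamma)} .
\]
We take $\gamma=-\frac14,\frac14,\frac12$ and use $\Gamma(\frac14)\Gamma(\frac34)=\pi\sqrt2$. The energies of $\Pi_0$ for the kernels $(2\pi t)^{-1/2}$, $(t/2\pi)^{1/2}$ and $t/8$ are, respectively,
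\[
E_0=\frac{\pi}{2\,\Gamma(\frac34)^2\sqrt r}=\frac1{2c_r},\qquad
E_1=\frac{\sqrt r}{3\,\Gamma(\frac34)^2},\qquad
E_2=\frac{\pi^2r}{96\,\Gamma(\frac34)^4}.
\]
Since $\E\int_0^t|W^t|=\sqrt{2\pi}\,t^{3/2}/8$, the kernel \eqref{K} satisfies, uniformly for $0<t\le r$ and $\kappa,s\in[0,1]$,
\[
K_{\kappa,0}(t)=K_{0,0}(t)-\kappa\Big(\frac t{2\pi}\Big)^{1/2}+O(\kappa^2),\qquad
K_{\kappa,s}(t)=K_{\kappa,0}(t)-s\,e^{-\kappa t}\,\frac t8+O(s^2).
\]
The perturbations are uniformly small. By lower semicontinuity and the uniqueness of $\Pi_0$, the minimizers for $K_{\kappa,s}$ converge weakly to $\Pi_0$ as $(\kappa,s)\to0$. The difference of two minimal energies lies between the energies of the two minimizers for the difference of the kernels. Hence, as $(\kappa,s)\to0$,
\begin{equation}\label{Cexp}
\frac1{C_{\kappa,0}}=E_0-\kappa\,(E_1+o(1)),\qquad\frac1{C_{\kappa,s}}=\frac1{C_{\kappa,0}}-s\,(E_2+o(1)).
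\end{equation}

\emph{Step 2: mean and variance.} Let $M_j(\kappa)=\int_0^\infty e^{-\kappa L}\,\E F_r(W;L)^j\,dL$. By \eqref{motion} with $b=0$, for fixed $\kappa>0$ and $s\to0$,
\[
\frac1{\kappa+sC_{\kappa,s}/2}=\frac1\kappa-sM_1+\frac{s^2}2M_2+o(s^2).
\]
It follows that $C_{\kappa,s}$ has a right derivative $\dot C_\kappa$ at $s=0$, and that
\[
M_1=\frac{C_{\kappa,0}}{2\kappa^2},\qquad M_2=\frac{C_{\kappa,0}^2}{2\kappa^3}-\frac{\dot C_\kappa}{\kappa^2}.
\]
Put $d=2c_r^2E_1$. By \eqref{Cexp}, $C_{\kappa,0}/2=c_r+d\kappa+o(\kappa)$ and $\dot C_\kappa\to4c_r^2E_2$. Therefore, as $\kappa\to0$,
\begin{equation}\label{M12}
M_1=\frac{c_r}{\kappa^2}+\frac{d+o(1)}\kappa,\qquad M_2=\frac{2c_r^2}{\kappa^3}+\frac{4c_rd-4c_r^2E_2+o(1)}{\kappa^2}.
\end{equation}
The first formula shows that the constant $c$ of Lemma \ref{Ladd} is $c_r$. The function $\epsilon(L)=\E F_r(W;L)-c_rL$ is nonnegative and bounded. Its Laplace transform $\hat\epsilon$ is thus convex, and $\hat\epsilon(\kappa)\sim d/\kappa$. By convexity, $-\hat\epsilon\,'(\kappa)\sim d/\kappa^2$. Lemma \ref{Ladd} gives $\E F_r(W;L)^2=c_r^2L^2+2c_rL\,\epsilon(L)+vL+o(L)$, and hence
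\[
M_2=\frac{2c_r^2}{\kappa^3}+\frac{2c_rd+v+o(1)}{\kappa^2}.
\]
Comparison with \eqref{M12} yields
\[
v=4c_r^2\,(c_rE_1-E_2)=\Big(\frac{4\,\Gamma(3/4)^4}{3\pi^3}-\frac1{24}\Big)r^2=v_r .
\]
Together with Lemma \ref{Ladd}, this proves the statements on $W$.

\emph{Step 3: the bridge.} Let $c(b)$ be the constant $c$ of Lemma \ref{Ladd} for $W(t)+bt$. We first show that $c(b)\le c_r+O(b^2)$ as $b\to0$. By concavity,
\[
\int_0^r\frac{d\gamma}{C'(\gamma)}\le\frac{r^2}{C(2r)-C(r)},
\]
which is bounded for $(\kappa,s)$ near $0$ by Step 1. So $1-1/\Psi=O(s)$ there. With $\kappa=\kappa_0+b^2/2$, the reciprocal of the integral in \eqref{drift} is
\[
\Phi-\frac{b^2}{2\Psi}=\kappa_0+s\,\big(c_r+O(\kappa_0+b^2+s)\big).
\]
Differentiating at $s=0$ and letting $\kappa_0\to0$ gives the bound on $c(b)$.

The function $\phi(b)=F_r(W+bt;L)$ is convex, and $F_r(W^L;L)=\phi(-W(L)/L)$. Fix a small $\varepsilon>0$. On the event $|W(L)|\le\varepsilon L$, whose probability tends to $1$, convexity gives
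\[
\frac{|F_r(W^L;L)-F_r(W;L)|}{\sqrt L}\le\frac{|W(L)|}{\sqrt L}\cdot\max_\pm\frac{\phi(\pm\varepsilon)-\phi(0)}{\varepsilon L}.
\]
The law of the first factor does not depend on $L$. The second factor converges in probability to $\max_\pm(c(\pm\varepsilon)-c_r)/\varepsilon=O(\varepsilon)$. Since $\varepsilon$ is arbitrary, the left-hand side tends to $0$ in probability, and the limit theorem carries over to the bridge. \qed

\end{document}
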